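\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Onset of maximally informative pairwise interactions in networks of any size\\ with weakly correlated Gaussian inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Does maximizing information make a network of binary neurons an Ising model? We study this question in the decision boundary approximation, where information is the response entropy minus $\eta$ times the probability-weighted area of the boundaries. We optimize $N$ boundaries of arbitrary shape at a fixed mean spike probability. The input is Gaussian in $D\ge N$ dimensions, its $N$ largest principal variances are close to one another, and $\eta<\sqrt{8/\pi}$ in units of the corresponding standard deviation. An explicit critical curve separates two phases. In one, the optimal network consists exactly of independent neurons that threshold the principal components. In the other, the neurons mix these components and interact. As the spread of the leading variances tends to zero, an Ising model with explicit couplings, proportional to the noise, then accounts for a fraction of the multi-information that tends to one. All estimates are uniform in $N$ and $D$. At spike probability $1/2$ the critical noise is $8(2\pi)^{-3/2}(2\pi-3-4\ln2)\approx0.259$. At spike probabilities below $0.23$, arbitrarily weak noise selects the interacting phase.
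\end{abstract}

\maketitle

\section{Introduction}

The binary words $\sigma\in\{-1,1\}^N$ produced by retinal populations are described well by the Ising model
\begin{equation}\label{ising}
Q_\sigma\propto\exp\Big[\sum_i h_i\sigma_i+\sum_{i\ne j}J_{ij}\sigma_i\sigma_j\Big]
\end{equation}
\cite{Schneidman,Shlens}. The usual measure of success is the fraction of the multi-information that the model explains. Success in a small population need not carry over to a large one \cite{Roudi}. One would therefore like a principle that produces Eq.~(\ref{ising}) for every $N$ and predicts its couplings.

Fitzgerald and Sharpee \cite{FS} proposed information maximization as a source of such predictions, building on the single-neuron theory of Ref.~\cite{SB}. They related $J_{ij}$ to jumps in the curvature of decision boundaries. They found independent neurons for uncorrelated Gaussian inputs. For two neurons with Laplace inputs they found, numerically, couplings that grow with the noise. The distribution of two spins always has the form (\ref{ising}), so this leaves open whether a large optimal network has interactions of higher order. It also leaves open whether the absence of interactions survives when a Gaussian input is correlated.

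Related work restricts the form of the encoder. Tka\v{c}ik \emph{et al.} \cite{Tkacik} assumed a pairwise model for the response to each stimulus and optimized small networks numerically. Kastner \emph{et al.} \cite{Kastner} found a noise-driven transition for two sigmoidal neurons with a scalar input. Principal components are the classical solution for linear neurons \cite{Linsker}. In binary hashing, both independent eigenfunction bits \cite{Weiss} and equal-variance rotations \cite{Kong} have been advocated, and Ref.~\cite{Ishikawa} describes a trade-off between entropy and quantization error for rotations of a planar Gaussian. For arbitrary boundaries and correlated Gaussian inputs, the optimum is known for one neuron, where it is a half-space (see Ref.~\cite{Yeh}). We know of no previous determination of it for two or more.

Here we treat any number $N\le D$ of neurons, provided that the $N$ leading input variances are close to one another. We assume nothing about the shapes of the boundaries or the order of the interactions. The optimum is either exactly independent or, to leading order in the spread of the variances, an Ising model. An explicit inequality between the noise level and the spike probability decides which. The main difficulty is uniformity in $N$: the multi-information can be extensive, so the response distribution cannot be treated as a small perturbation of a product measure.

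\section{Decision boundaries}

Neuron $i$ spikes when the input $x\in\mathbb R^D$ lies in a set $A_i$. Let $f_i$ be the indicator of this event, $\sigma_i=2f_i-1$, and $p_i=\E f_i$. In the approximation of Refs.~\cite{SB,FS} the information, in nats, is
\begin{equation}\label{F}
F=H(\sigma)-\eta\sum_{i=1}^N\int_{\partial A_i}P_{\mathcal I},
\end{equation}
where $P_{\mathcal I}$ is the input density and $\eta$ is the noise level. A network is \emph{optimal} if it maximizes $F$ over all sets of finite perimeter with $\sum_ip_i=NP$. Optimal networks exist by compactness and lower semicontinuity of the perimeter. We write $h$ for the binary entropy and
\[
T=\sum_ih(p_i)-H(\sigma)\ge0
\]
for the multi-information.

The input is a centered Gaussian with nonsingular covariance $\Sigma$, and $N\le D$. Let $\lambda_1\le\dots\le\lambda_D$ be the eigenvalues of $\Lambda=\Sigma^{-1}$. We choose the unit of $x$, and hence of $\eta$, so that $\sum_{i\le N}\lambda_i=N$, and put
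\[
\eps=\max_{i\le N}|\lambda_i-1|,\qquad S=\sum_{i\le N}(\lambda_i-1)^2 .
\]
The remaining eigenvalues are unrestricted. For example, a stationary input on a large ring with any continuous positive power spectrum has small $\eps$ once $N/D$ is small.

Throughout, $0<P<1$ and $0<\eta<\sqrt{8/\pi}$ are fixed. Positive constants $c,C$ depend only on $P$ and $\eta$. The symbol $o(1)$ denotes a quantity that tends to zero with $\eps$, \emph{uniformly in $N$, $D$, $\Sigma$ and the network}, and $o(S)$ means $o(1)S$. For a matrix $K$, $\|K\|$ is the operator norm, $\|K\|_F$ the Frobenius norm, and $K_i$ the $i$th row.

From now on we regard the $A_i$ as sets of whitened inputs $y=\Sigma^{-1/2}x$, whose law is the standard Gaussian $\gamma$. Let $n$ be the inner normal of a set $A$, and $ds$ the Gaussian-weighted area on its reduced boundary. The boundary integral in Eq.~(\ref{F}) becomes $\Per_\Lambda(A)=\int\sqrt{n\cdot\Lambda n}\,ds$. We write $\Per(A)=\int ds$ and
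\[
b=\E[y1_A]=\int n\,ds .
\]
Up to normalization, $b$ is the spike-triggered average.

Let $\theta_p$ be the threshold that a standard Gaussian exceeds with probability $p$, and let $I(p)$ be the Gaussian density at $\theta_p$. Then $I'(p)=\theta_p$, $I''=-1/I$, and $\sqrt{8/\pi}\,p(1-p)\le I(p)\le(2\pi)^{-1/2}$. We use two published inequalities. Bobkov's inequality \cite{Bobkov} states that
\begin{equation}\label{bobkov}
I(\E u)\le\E\sqrt{I(u)^2+|\nabla u|^2}
\end{equation}
for locally Lipschitz $u$ with values in $[0,1]$. It implies that the deficit $\Delta(A)=\Per(A)-I(p)$ is nonnegative, where $p=\gamma(A)$. Barchiesi, Brancolini and Julin \cite{BBJ} proved that, with an absolute constant $C$,
\begin{equation}\label{bbj}
0\le I(p)-|b|\le C(1+\theta_p^2)\,\Delta(A).
\end{equation}

For a unit vector $e$, the \emph{excess} of $A$ is
\[
\X=\X(A,e)=\Per(A)-b\cdot e=\tfrac12\int|n-e|^2ds\ \ge\ \Delta(A).
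\]
Let $y^\perp$ and $b^\perp$ denote components orthogonal to $e$, and let $u=\E[1_A\mid y^\perp]$. Then
\begin{equation}\label{excess}
\int|n-e|\,ds\le C(\sqrt\X+\X),\qquad|b^\perp|^2\le C\X,\qquad\operatorname{Var}u\le C\X .
\end{equation}
The first bound follows from Cauchy--Schwarz and $\Per(A)\le1+\X$. The second follows from the first and $|b|\le1$. For the third, apply $|b|\le I(p)$ on each line parallel to $e$ to get $b\cdot e\le\E I(u)\le I(p)-c\operatorname{Var}u$.

\section{Results}

\subsection{Optimal coupling constants}

Put $\theta=\theta_P$, $\varphi=I(P)$ and $v=P(1-P)$. With $\mathrm{He}_k$ the monic Hermite polynomials, define
\[
R=\sum_{k\ge2}\frac{\mathrm{He}_{k-1}(\theta)^2}{(k-1)\,k!},\qquad T_0=\frac{\eta^2v^2}{4\varphi^2},
\]
\begin{equation}\label{gains}
\Gamma_0=\frac{\eta\varphi}{8}+\frac{\eta^2\theta^2v\varphi}{8(\varphi-\eta v)},\qquad
\Gamma_1=\frac{\eta\varphi R}{2}+T_0 .
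\end{equation}

Given a network, let $e_1,\dots,e_N$ be an orthonormal family that maximizes $\sum_ib_i\cdot e_i$. These are the orthogonalized spike-triggered averages. By the polar decomposition, $b_i=\sum_jB_{ij}e_j$ with $B$ symmetric. Let $\Lambda_N$ be $\Lambda$ with every eigenvalue above $\lambda_N$ lowered to $\lambda_N$, so that $\Lambda_N=\Lambda$ if $N=D$. Put
\[
M_{ij}=e_i\cdot(\Lambda_N-1)e_j,\qquad 1\le i,j\le N .
\]

\begin{theorem}\label{main}
Fix $0<P<1$ and $0<\eta<\sqrt{8/\pi}$. The following hold for Gaussian inputs, uniformly in $N\le D$.

(i) As $\eps\to0$, the maximal information is
\[
\max F=N[h(P)-\eta\varphi]+[\max(\Gamma_0,\Gamma_1)+o(1)]\,S .
\]

(ii) If $\Gamma_1<\Gamma_0$, there is $\eps_0(P,\eta)>0$ with the following property. For $\eps\le\eps_0$, every optimal network consists, up to null sets, of half-spaces whose normals are orthonormal eigenvectors of $\Lambda$ with eigenvalues $\lambda_1,\dots,\lambda_N$. In particular its neurons are independent.

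(iii) If $\Gamma_1>\Gamma_0$ and $S>0$, then as $\eps\to0$ every optimal network satisfies
\[
\sum_iM_{ii}^2=o(S),\qquad\sum_{i\ne j}M_{ij}^2=[1+o(1)]S,\qquad T=[T_0+o(1)]S .
\]
Its response distribution $P_\sigma$ satisfies $\KL(P_\sigma\|Q_\sigma)=o(S)$, where $Q_\sigma$ is the Ising model (\ref{ising}) with suitable fields and with
\begin{equation}\label{J}
J_{ij}=-\frac{\eta}{8\varphi}\,M_{ij}.
\end{equation}
Thus the pairwise maximum entropy model explains a fraction $1-o(1)$ of the multi-information.
\end{theorem}

For $N=D$, Eq.~(\ref{J}) reads $J_{ij}\simeq\eta\,(e_i\cdot\Sigma e_j)/(8\varphi)$. The coupling is the noise level times the covariance of the features seen by the two neurons, with a factor that depends only on $P$.

At $P=1/2$ the Taylor series of the arcsine gives $R=\int_0^1(\arcsin s-s)s^{-2}ds=1+\ln2-\pi/2$. Hence $\Gamma_1>\Gamma_0$ exactly when
\[
\eta>\eta_c=8(2\pi)^{-3/2}(2\pi-3-4\ln2)\approx0.259 .
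\]
If $P\le0.23$, then $R\ge\theta^2/2>1/4$, so $\Gamma_1>\Gamma_0$ for all sufficiently small $\eta$.

The proof has three parts. We first show that a network with small deficits and small multi-information is close to a family of orthogonal half-spaces. We then bound $F$ to second order around that family. Finally we construct a network that attains the bound.

\subsection{Rigidity of orthogonal boundaries}

\begin{lemma}\label{entropy}
Let $\pi$ be a product measure on $\{0,1\}^N$ with means $p_i$ and variances $v_i$, and let $z=f-p$.

(a) For every law $Q$ and matrix $K$, $\ \E_Q|Kz|^2\le\frac12\|K\|_F^2+4\|K\|^2\KL(Q\|\pi)$.

(b) If $K$ is symmetric with zero diagonal and $\|K\|\le1/4$, then
\[
\ln\E_\pi e^{z\cdot Kz}\le\sum_{i,j}K_{ij}^2v_iv_j+C\|K\|\,\|K\|_F^2 .
\]
\end{lemma}

\begin{proof}
We use Marton's coupling \cite{Marton}. Generate $z\sim Q$ one coordinate at a time, and couple each coordinate maximally to a fresh coordinate of $z'\sim\pi$. Put $w=z-\E[z'\mid z]$. If $f_i$ has conditional mean $q\ge p_i$ given the past, then $w_i^2$ has conditional mean $(q-p_i)^2/q$. This is at most twice the relative entropy of the two Bernoulli laws. The case $q<p_i$ is symmetric. By the chain rule, $\E|w|^2\le2\KL(Q\|\pi)$. Part (a) follows from Jensen's inequality and $v_i\le1/4$.

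For (b), let $\|K\|\le\kappa\le1/2$. Order the neurons uniformly at random and put $\ell_i=\sum_{j\prec i}K_{ij}z_j$, so that $z\cdot Kz=2\sum_iz_i\ell_i$. The convex function $L_i(s)=\ln\E_\pi e^{sz_i}$ is at most $s^2/8$, and at most $v_is^2/2+C|s|^3$. The Gibbs variational principle, applied to each conditional law, gives
\[
\E_Q\,z\cdot Kz\le\KL(Q\|\pi)+\E_QG(z),\qquad G(z)=\E_\prec\sum_iL_i(2\ell_i).
\]
The function $G$ is convex on $\mathbb R^N$. Since $\E_\prec\ell_i^2=\frac13(Kz)_i^2+\frac16\sum_jK_{ij}^2z_j^2$, we have $G(z)\le\kappa^2|z|^2/4$. Therefore
\[
\E_QG(z)\le(1-\kappa)\,\E\, G\Big(\frac{z'}{1-\kappa}\Big)+\kappa\,\E\, G\Big(\frac w\kappa\Big)
\le\sum_{i,j}K_{ij}^2v_iv_j+C\kappa\|K\|_F^2+\kappa\KL(Q\|\pi).
\]
Here we used that, under $\pi$, $\E\ell_i^2=\frac12\sum_jK_{ij}^2v_j$ and $\E|\ell_i|^3\le C|K_i|^3$. Given $K$ as in (b), apply these bounds to $(1+\kappa)K$ with $\kappa=2\|K\|$. Divide by $1+\kappa$ and maximize $\E_Qz\cdot Kz-\KL(Q\|\pi)$ over $Q$.
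\end{proof}

For a network we take $\pi$ to have the same means as $P_\sigma$, so that $\KL(P_\sigma\|\pi)=T$. With $Q_K\propto\pi\,e^{z\cdot Kz}$ we have the identity
\begin{equation}\label{gibbs}
\E\,z\cdot Kz=T-\KL(P_\sigma\|Q_K)+\ln\E_\pi e^{z\cdot Kz}.
\end{equation}

The next lemma expresses the fact that a set of small excess differs from a half-space only near its bounding hyperplane.

\begin{lemma}\label{slice}
Let $p^*\in[P/2,(1+P)/2]$, $\delta=1_A-1_{\{e\cdot y>\theta_{p^*}\}}$ and $d=\X(A,e)+(p-p^*)^2$. Then $\E|\delta|\le C\sqrt d$. For every bounded function $w$ of locally bounded variation and every $0<\omega\le1$,
\[
\E|\delta w|\le C\sqrt{d/\omega}\,\|w\|_2+C\omega\,\E|\partial_ew|,
\]
where $\E|\partial_ew|$ is the Gaussian-weighted total variation in direction $e$.
\end{lemma}

\begin{proof}
The quantity $m=\E\big[|\delta|\,|e\cdot y-\theta_{p^*}|\big]$ equals $I(p^*)+\theta_{p^*}(p-p^*)-b\cdot e$, so $m\le Cd$. It suffices to prove the claims with $m$ in place of $d$ on each line parallel to $e$. We then average over lines, using Cauchy--Schwarz and the slicing of BV functions \cite{AFP}.

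On a line, $\E|\delta|\le a+m/a$ for all $a>0$, so $\E|\delta|\le2\sqrt m$. Let $U$ be the interval of radius $\omega$ about $\theta_{p^*}$. The complement of $U$ contributes at most $\sqrt{m/\omega}\,\|w\|_2$. On $U$ the Gaussian density is bounded below, so
\[
|w|\le\operatorname{ess\,inf}_U|w|+|w'|(U)\le C\omega^{-1/2}\|w\|_2+C\,\E|w'| .
\]
Integrate the first term against $|\delta|$ and the second over $U$.
\end{proof}

Write $\Delta_i=\Delta(A_i)$ and $\X_i=\X(A_i,e_i)$.

\begin{lemma}\label{rigid}
If $m$ neurons have $p_i\notin[P/2,(1+P)/2]$, then $\sum_i\X_i\le C\,(T+\sum_i\Delta_i+m)$.
\end{lemma}

\begin{proof}
Let $\mathcal E=T+\sum_i\Delta_i+m$. By the definition of the $e_i$, it suffices to find any orthonormal family with total excess $O(\mathcal E)$. We may delete $O(\mathcal E)$ neurons, because $\X(A_i,e)\le\Delta_i+1$ for every $e$, deletion does not increase $T$, and an orthonormal family can be completed.

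Delete the $m$ exceptional neurons and those with $|b_i|<I(p_i)/2$. By Eq.~(\ref{bbj}) there are $O(\mathcal E)$ of them. The others satisfy $|b_i|\ge c$ and $\Per(A_i)-|b_i|\le C\Delta_i$.

The matrix $\E zy^{\top}$ has rows $b_i$. Let $\Pi$ and $\Pi'$ project onto its right and left singular vectors with singular value above $1$. Bessel's inequality and Lemma~\ref{entropy}(a) give
\[
\operatorname{rank}\Pi'\le\sum_i|\Pi b_i|^2\le\E|\Pi'z|^2\le\tfrac12\operatorname{rank}\Pi'+4T .
\]
Hence $\sum_i|\Pi b_i|^2\le8T$. Delete the $O(T)$ neurons with $|\Pi b_i|>|b_i|/2$. For the rest, let $a_i$ be the unit vector along $(1-\Pi)b_i$. Then $X=\sum_i\X(A_i,a_i)\le C\mathcal E$, and the Gram matrix $1+K$ of the $a_i$ has norm at most $C$.

We claim that $\|K\|_F^2\le C\mathcal E$. Put $t_i=1_{\{a_i\cdot y>\theta_{p_i}\}}-p_i$ and $\delta_i=z_i-t_i$. For $i\ne j$, $\E t_it_j$ is the integral from $0$ to $K_{ij}$, with respect to the correlation, of the bivariate Gaussian density at $(\theta_{p_i},\theta_{p_j})$. So $K_{ij}\E t_it_j\ge cK_{ij}^2$, and
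\begin{equation}\label{rig1}
c\|K\|_F^2\le\E\,t\cdot Kt\le\E\,z\cdot Kz+\sum_i\E|\delta_iw_i|,\qquad w=K(z+t).
\end{equation}
By Eq.~(\ref{gibbs}) and Lemma~\ref{entropy}(b), $\E\,z\cdot Kz\le T/s+Cs\|K\|_F^2$ for all small $s>0$.

The entrywise powers of a correlation matrix have no larger norm than the matrix itself. The Hermite expansion therefore gives $\|\E tt^{\top}\|\le C$. With Lemma~\ref{entropy}(a), this yields $\E|w|^2\le C(\|K\|_F^2+T)$. Next, $|a_i\cdot n_j|\le|K_{ij}|+|a_i\cdot(n_j-a_j)|$ for $i\ne j$. Using $\|1+K\|\le C$ and Eq.~(\ref{excess}),
\[
\sum_i\E|\partial_{a_i}w_i|\le C\sum_j\Big[|K_j|^2(1+\Per A_j)+|K_j|\int|n_j-a_j|\,ds\Big]\le C(\|K\|_F^2+X).
\]
By Lemma~\ref{slice}, the last sum in Eq.~(\ref{rig1}) is at most
\[
C\sqrt{X/\omega}\,(\|K\|_F+\sqrt T)+C\omega(\|K\|_F^2+X).
\]
Taking $s$ and $\omega$ to be small constants proves the claim.

The polar decomposition now gives an orthonormal family $a_i'$ with $\sum_i|a_i'-a_i|^2=\|\sqrt{1+K}-1\|_F^2\le\|K\|_F^2$. Finally, $\X(A_i,a_i')\le6\X(A_i,a_i)+|a_i'-a_i|^2$.
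\end{proof}

\subsection{Bending and crossing of boundaries}

We use coordinates $y_i=e_i\cdot y$, completed to an orthonormal basis. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\gamma)$. The operator $\LL=-\nabla^2+y\cdot\nabla-1$ multiplies Hermite polynomials of degree $k$ by $k-1$. For functions of one variable define
\[
t(y)=1_{\{y>\theta\}}-P=\varphi y+r(y),\qquad r=\varphi\sum_{k\ge2}\frac{\mathrm{He}_{k-1}(\theta)}{k!}\mathrm{He}_k .
\]
Then $\langle r,\LL^{-1}r\rangle=\varphi^2R$, where $\LL^{-1}r$ is taken to have only degrees $k\ge2$. We truncate a function $w$ by
\[
\overline w=\varrho\sin(w/\varrho),\qquad\varrho=\sqrt\eps .
\]
We will use $|\overline w-w|\le w^2/\varrho$ and $|1-\cos(w/\varrho)|\le|w|/\varrho$.

Fix any numbers $p_i^*=P+O(\eps)$, and set
\[
\delta_i=f_i-1_{\{y_i>\theta_{p_i^*}\}},\qquad d_i=\X_i+(p_i-p_i^*)^2,\qquad d=\sum_id_i .
\]
The next lemma gives the sharp price, in boundary area, of depending nonlinearly on the coordinates of other neurons.

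\begin{lemma}\label{bend}
If $k_i=0$ and $|k|=O(\eps)$, then
\[
\Big\langle f_i,\sum_jk_jr(y_j)\Big\rangle\le\Delta_i+\tfrac12\varphi^3R|k|^2+o(1)(d_i+|k|^2).
\]
\end{lemma}

\begin{proof}
The left side is $O(\eps)$, so we may assume $d_i\le\sqrt\eps$. Then $p=p_i=P+o(1)$. Let $u=\E[f_i\mid y^\perp]$.

We may treat $u$ as smooth and satisfying
\[
\E\sqrt{I(u)^2+|\nabla u|^2}\le\Per(A_i),\qquad\E I(u)\ge b_i\cdot e_i .
\]
To see this, replace $f_i$ by its Ornstein--Uhlenbeck smoothing $f$, which has mean $p$ and $\E|\nabla f|\le\Per(A_i)$. Eq.~(\ref{bobkov}) on each line gives $\sqrt{I(u)^2+|\nabla u|^2}\le\E[\,|\nabla f|+I(f)\mid y^\perp]$. The errors in both displayed inequalities vanish as the smoothing is removed. It follows, as in Eq.~(\ref{excess}), that
\[
\mathfrak e=(u-p)^2+\sqrt{I(u)^2+|\nabla u|^2}-I(u)\quad\text{satisfies}\quad\E\,\mathfrak e\le Cd_i .
\]

Let $g(y^\perp)$ be smooth, with $\E g=0$ and $|g|+|\nabla g|\le3\varrho$. Let $\chi$ be a fixed smooth cutoff, compactly supported in $(0,1)$ and equal to $1$ near $P$. Put $\tilde u=u-g\chi(u)$ and $G(u,\zeta)=\sqrt{I(u)^2+|\zeta|^2}-\theta_pu$. We claim that, pointwise,
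\begin{equation}\label{point}
G(\tilde u,\nabla\tilde u)\le G(u,\nabla u)+\frac{g(u-p)-\nabla g\cdot\nabla u+\frac12(|\nabla g|^2-g^2)}{I(p)}+C\varrho\,(\mathfrak e+g^2+|\nabla g|^2).
\end{equation}
Where $|u-p|+|\nabla u|$ is below a small constant, this is Taylor's formula. Indeed, $G$ is critical at $(p,0)$, its Hessian there is $\operatorname{diag}(-1,1,\dots,1)/I(p)$, and its third derivative is bounded nearby independently of the dimension. Elsewhere $\mathfrak e\ge c(1+|\nabla u|)$, while the change in $G$ and the fraction are both $O(\varrho(1+|\nabla u|))$. This proves Eq.~(\ref{point}).

We have $|\E\tilde u-p|=|\E g(1-\chi(u))|\le C\varrho d_i$. Eq.~(\ref{bobkov}) for $\tilde u$ therefore gives $\E G(\tilde u,\nabla\tilde u)\ge I(p)-\theta_pp-C\varrho d_i$. Averaging Eq.~(\ref{point}) and integrating by parts,
\begin{equation}\label{firstvar}
\langle u-p,\LL g\rangle\le I(p)\Delta_i+\tfrac12\langle g,\LL g\rangle+C\varrho\,(d_i+\|g\|_{H^1}^2).
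\end{equation}

Fix $\tau>0$. Choose a mean-zero function $\psi$ of one variable, equal to a constant plus a $C_c^\infty$ function, with $\|\psi-\LL^{-1}r\|_2+\|\LL\psi-r\|_2\le\tau$. This is possible because $C_c^\infty$ is a core for $\LL$. Put $g_0=\varphi\sum_jk_j\psi(y_j)$ and $g=\overline{g_0}-\E\overline{g_0}$.

We have $|\nabla g|\le|\nabla g_0|\le C_\tau|k|$, so $g$ is admissible for small $\eps$. Both $g_0$ and $\LL g_0$ are sums of independent bounded centered terms, and have $L^4$ norm at most $C_\tau|k|$. The chain rule then gives
\[
\|g-g_0\|_2+\|\LL g-\LL g_0\|_2\le C_\tau|k|^2/\varrho\le C_\tau\varrho|k| .
\]
Up to relative errors $C\tau+C_\tau\varrho$, we thus have $\LL g=\varphi\sum_jk_jr(y_j)$ in $L^2$ and $\langle g,\LL g\rangle=\varphi^4R|k|^2$. Insert these in Eq.~(\ref{firstvar}), using $\|u-p\|_2^2\le Cd_i$, $\Delta_i\le d_i$ and $I(p)=\varphi+o(1)$. Divide by $\varphi$, and let $\eps\to0$ and then $\tau\to0$.
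\end{proof}

The last estimate shows that the regions where two boundaries are displaced at once are negligible, even after summing over all pairs.

\begin{lemma}\label{corner}
If $K$ is symmetric with zero diagonal and $\|K\|=O(\eps)$, then $|\E\,\delta\cdot K\delta|\le C\eps^{1/3}(d+\|K\|_F^2)$.
\end{lemma}

\begin{proof}
Let $L$ be any symmetric matrix with zero diagonal. For $j\ne i$ we have $\partial_i\delta_j=\partial_if_j$, so
\[
\sum_i\E|\partial_i(L\delta)_i|\le\sum_j|L_j|\int|n_j-e_j|\,ds .
\]
Lemma~\ref{slice} and Eq.~(\ref{excess}) give
\begin{equation}\label{cor1}
|\E\,\delta\cdot L\delta|\le C\sqrt{d/\omega}\,\|L\delta\|_2+C\omega\big(\|L\|_F\sqrt d+\|L\|d\big).
\end{equation}
Put $q=\|K\delta\|_2$ and $W=d+\|K\|_F^2$. First take $\omega=1$ and let $L$ be the off-diagonal part of $K^2$. Then $\|L\|\le C\eps^2$, $\|L\|_F\le C\eps\|K\|_F$ and $\|L\delta\|_2\le C\eps(q+\|K\|_F)$. Since $\E|\delta_i|\le C\sqrt{d_i}$,
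\[
q^2=\sum_i|K_i|^2\,\E|\delta_i|+\E\,\delta\cdot L\delta\le C\eps W+C\eps\sqrt W\,q .
\]
Thus $q^2\le C\eps W$. Now apply Eq.~(\ref{cor1}) with $L=K$ and $\omega=\eps^{1/3}$.
\end{proof}

\subsection{Upper bound for correlated inputs}

We begin with the principal component network. For $\lambda$ near $1$, the function $h(p)-\eta\sqrt\lambda\,I(p)-\nu p$ has second derivative at most $-c$, because $\eta<\sqrt{8/\pi}$. Let $p(\lambda)$ be its maximizer and $\Psi(\lambda)$ its maximum. Choose $\nu$ so that $\sum_{i\le N}p(\lambda_i)=NP$. The implicit function theorem gives $\nu=h'(P)-\eta\theta+O(S/N)$ and $p(\lambda)=P+O(\eps)$ on $[1-\eps,1+\eps]$. On this interval,
\[
\Psi'=-\frac{\eta I(p(\lambda))}{2\sqrt\lambda}\le-c,\qquad
\Psi''=\frac{\eta\varphi}4+\frac{\eta^2\theta^2}{4(1/v-\eta/\varphi)}+o(1)=2\Gamma_0+o(1).
\]
Thresholding the $N$ leading principal components at rates $p(\lambda_i)$ gives the information
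\begin{equation}\label{F0}
F_0=\nu NP+\sum_{i\le N}\Psi(\lambda_i)=N[h(P)-\eta\varphi]+[\Gamma_0+o(1)]S .
\end{equation}

Now consider any network with $\sum_ip_i=NP$. Let $M'$ be the off-diagonal part of $M$, and set
\[
\lambda_i'=1+M_{ii},\qquad p_i^*=p(\lambda_i'),\qquad W=d+\|M'\|_F^2 .
\]
We have $\Per_\Lambda\ge\Per_{\Lambda_N}$ and $\|\Lambda_N-1\|\le\eps$. For a unit vector $n$,
\[
\sqrt{n\cdot\Lambda_Nn}=\sqrt{\lambda_i'}+\frac{n\cdot(\Lambda_N-\lambda_i')e_i}{\sqrt{\lambda_i'}}+O(\eps|n-e_i|^2).
\]
Integrate over $\partial A_i$, recall that $b_i=\sum_jB_{ij}e_j$, and use Eq.~(\ref{excess}). This gives
\begin{equation}\label{up1}
F\le\nu NP+\sum_i\Psi(\lambda_i')-c\sum_i(p_i-p_i^*)^2-T-\eta\sum_i\Delta_i-\eta\sum_{i,j}M'_{ij}B_{ij}+o(W).
\end{equation}

The term containing $B$ is the only possible gain from tilting the boundaries. To bound it, write $f_i-p_i^*=t_i+\delta_i$, where $t_i=1_{\{y_i>\theta_{p_i^*}\}}-p_i^*$. For $i\ne j$,
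\[
\E z_iz_j+(p_i-p_i^*)(p_j-p_j^*)=\langle f_i,t_j\rangle+\langle f_j,t_i\rangle+\E\delta_i\delta_j .
\]
Multiply by $M'_{ij}$ and sum. The product of rate differences contributes $O(\eps d)$. The last term contributes $o(W)$ by Lemma~\ref{corner}. The functions $t_j-t(y_j)$ are independent and centered, with norm $O(\sqrt\eps)$. By the variance bound in Eq.~(\ref{excess}), replacing $t_j$ by $t(y_j)=\varphi y_j+r(y_j)$ costs at most $C\sqrt\eps\sum_i|M_i'|\sqrt{d_i}=o(W)$. Since $\langle f_i,y_j\rangle=B_{ij}$, we obtain
\begin{equation}\label{up2}
-\eta\sum_{i,j}M'_{ij}B_{ij}=\E\,z\cdot Kz+\frac\eta\varphi\sum_i\Big\langle f_i,\sum_jM'_{ij}r(y_j)\Big\rangle+o(W),\qquad K=-\frac{\eta M'}{2\varphi}.
\end{equation}

Let $|s|\le1/2$ and $0\le s'\le1/2$. To the first term on the right we apply Eq.~(\ref{gibbs}) and Lemma~\ref{entropy}(b), with the matrix $K/(1-s)$. Replacing $v_iv_j$ by $v^2$ costs at most $C\sum_i|M_i'|^2|p_i-P|=o(W)$. To the second term we apply Lemma~\ref{bend} with $k=M_i'/[\varphi(1-s')]$.

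It remains to compare the diagonal of $M$ with the spectrum of $\Lambda$. We use standard matrix inequalities \cite{HJ}. Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $1+M$. They majorize the $\lambda_i'$, and $\Psi(\lambda)-[\Gamma_0-o(1)]\lambda^2$ is convex. Also $\mu_i\ge\lambda_i$ by interlacing, so $\tr M=\sum_i(\mu_i-\lambda_i)\ge0$. Hence
\begin{equation}\label{spec}
\sum_i\Psi(\lambda_i')\le\sum_{i\le N}\Psi(\lambda_i)-c\tr M-[\Gamma_0-o(1)]\|M'\|_F^2,\qquad
\big|\|M\|_F^2-S\big|\le2\eps\tr M .
\end{equation}
Combining Eqs.~(\ref{F0})--(\ref{spec}),
\begin{align}
F\le F_0&-c\tr M-c\sum_i(p_i-p_i^*)^2-sT-\eta s'\sum_i\Delta_i-(1-s)\KL(P_\sigma\|Q_{K/(1-s)})\nonumber\\
&+\Big[\frac{T_0}{1-s}+\frac{\eta\varphi R}{2(1-s')}-\Gamma_0\Big]\|M'\|_F^2+o(W).\label{master}
\end{align}
Lemma~\ref{rigid} gives $d\le C[T+\sum_i\Delta_i+\sum_i(p_i-p_i^*)^2]$. Taking $s=s'\in(0,1/2]$, we conclude that
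\begin{equation}\label{master2}
F\le F_0-c\tr M-[cs-o(1)]\,d+\Big[\frac{\Gamma_1}{1-s}-\Gamma_0+o(1)\Big]\|M'\|_F^2 .
\end{equation}

\subsection{A network with pairwise interactions}

\begin{lemma}\label{construct}
There is a network with all $p_i=P$ and $F\ge N[h(P)-\eta\varphi]+[\Gamma_1-o(1)]S$.
\end{lemma}

\begin{proof}
We use only the $N$ leading principal directions. By the Schur--Horn theorem \cite{HJ}, their span has an orthonormal basis in which $\Lambda=1+M$ with $M$ of zero diagonal. In this proof $M$ denotes that matrix and $y_i$ the coordinates in that basis. Thus $\|M\|=\eps$ and $\|M\|_F^2=S$.

Fix smooth mean-zero functions $\psi$ and $\tilde t$ of one variable, all of whose derivatives are bounded, with $q=\langle t,\tilde t\rangle>0$. Constants may depend on them until the last step. For such a function $k$, let
\[
\mathcal Sk(y)=\int_0^1\E\,k'\big(sy+\sqrt{1-s^2}\,Y\big)\,ds,
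\]
where $Y$ is a standard Gaussian. This is the solution of Stein's equation $y\,\mathcal Sk-(\mathcal Sk)'=k$. It is bounded, has bounded derivatives, and satisfies $\varphi\,\mathcal Sk(\theta)=\langle t,k\rangle$. Put
\[
a=\frac{\langle t,\psi\rangle}q,\qquad\alpha=\frac\varphi q\,\mathcal S\tilde t,\qquad\beta=\frac\varphi q\,\mathcal S(\psi-a\tilde t).
\]
Then $\alpha(\theta)=1$ and $\beta(\theta)=0$. Define
\[
U_i=\sum_jM_{ij}\psi(y_j),\qquad V_i=\sum_jM_{ij}\tilde t(y_j),\qquad\xi_i=\alpha(y_i)\overline{U_i}-\beta(y_i)\overline{V_i}.
\]
The network is $A_i=\{y_i+\xi_i(y)>\theta_i\}$, with $\theta_i$ chosen so that $p_i=P$.

\emph{Multi-information.} Let $\xi^0$ be $\xi$ without the truncations. The $L^4$ norms of $U_i$ and $V_i$ are $O(|M_i|)$. Therefore
\[
\sup_y\|D\xi\|\le C\varrho,\qquad\|\xi\|_{H^1}^2\le CS,\qquad\|\xi-\xi^0\|_{H^1}^2\le C\varrho^{-2}\sum_i|M_i|^4\le C\eps S .
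\]
In particular $y\mapsto y+\xi$ is a diffeomorphism. Let $\tilde\gamma$ be the image of $\gamma$ under it. Thresholding maps $\tilde\gamma$ to $P_\sigma$ and $\gamma$ to a product measure, so $T\le\KL(\tilde\gamma\|\gamma)$. As in Talagrand's proof of the transport inequality \cite{Talagrand}, a change of variables and Gaussian integration by parts give
\begin{align*}
\KL(\tilde\gamma\|\gamma)&=\E\big[\tfrac12|\xi|^2+\tr D\xi-\ln\det(1+D\xi)\big]\\
&=\tfrac12\E\big[|\xi^0|^2+\tr(D\xi^0)^2\big]+O(\varrho S)
=\tfrac12\E\Big[\sum_i(y_i-\partial_i)\xi_i^0\Big]^2+O(\varrho S).
\end{align*}
The functions $\alpha$ and $\beta$ were chosen so that, by the symmetry of $M$,
\[
\sum_i(y_i-\partial_i)\xi_i^0=\frac{\varphi a}q\sum_{i,j}M_{ij}\,\tilde t(y_i)\,\tilde t(y_j).
\]
Hence
\begin{equation}\label{Tup}
T\le\Big[\frac{\varphi^2\langle t,\psi\rangle^2\|\tilde t\|_2^4}{q^4}+O(\varrho)\Big]S .
\end{equation}

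\emph{Boundary area.} The function $y_i+\xi_i$ increases with $y_i$. So $A_i=\{y_i>\theta-g\}$, where $g$ is the function of the other coordinates that solves
\[
g=\alpha(\theta-g)\overline{U_i}-\beta(\theta-g)\overline{V_i}-(\theta_i-\theta).
\]
Since $\xi_i=O(\varrho)$, both $\theta_i-\theta$ and $g$ are $O(\varrho)$. Thus $g=\overline{U_i}-(\theta_i-\theta)+O(\varrho|g|)$. The condition $p_i=P$ gives $\E g=O(\E g^2)$, and $\E\overline{U_i}=O(\varrho|M_i|)$. It follows that $\theta_i-\theta=O(\varrho|M_i|)$. Differentiating the equation for $g$, we find
\[
|\nabla g|\le C|M_i|,\qquad\|g-U_i\|_{H^1}\le C\varrho|M_i| .
\]
The conditional spike probability $u=P+\varphi g+O(g^2)$ has mean $P$. Therefore $\E I(u)=\varphi-\frac12\varphi\,\E g^2+O(\varrho|M_i|^2)$, and
\begin{align}
\Per_\Lambda(A_i)&=\E\Big[I(u)\sqrt{1+2M_i\cdot\nabla g+\nabla g\cdot\Lambda\nabla g}\,\Big]\nonumber\\
&=\varphi+\varphi\big[\E\psi'+\tfrac12\langle\psi,\LL\psi\rangle+O(\varrho)\big]|M_i|^2 .\label{Pup}
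\end{align}

\emph{Choice of profile.} As $\tilde t\to t$ in $L^2$, $\|\tilde t\|_2^4/q^4\to v^{-2}$. Also $\varphi\,\E\psi'=\langle t-r,\psi\rangle$. By Eqs.~(\ref{Tup}) and (\ref{Pup}), the coefficient of $S$ in our lower bound for $F$ can be made arbitrarily close to
\[
\eta\langle r,\psi\rangle-\frac{\eta\varphi}2\langle\psi,\LL\psi\rangle-\eta\langle t,\psi\rangle-\frac{\varphi^2}{v^2}\langle t,\psi\rangle^2 .
\]
This expression is continuous on $H^1$. It equals $\Gamma_1$ at $\psi=\varphi^{-1}\LL^{-1}r+\ell y$, where $\ell$ is chosen so that $\langle t,\psi\rangle=-\eta v^2/(2\varphi^2)$. Approximating this profile by admissible ones proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Suppose first that $\Gamma_1<\Gamma_0$. Fix $s>0$ with $\Gamma_1/(1-s)<\Gamma_0$. For small $\eps$, Eq.~(\ref{master2}) gives $F\le F_0$, and $F_0$ is attained. Equality forces $d=0$, $M'=0$ and $\tr M=0$. By Lemma~\ref{slice}, each $A_i$ is then a half-space with normal $e_i$. Equality also forces $\Per_\Lambda(A_i)=\Per_{\Lambda_N}(A_i)$, so that $\Lambda e_i=\Lambda_Ne_i$. The compression of $\Lambda$ to the span of the $e_i$ is thus diagonal and has the least possible trace, $\sum_{i\le N}\lambda_i$. By the equality case of Ky Fan's minimum principle, the span is invariant. So the $e_i$ are eigenvectors with eigenvalues $\lambda_1,\dots,\lambda_N$. This proves (ii), and Eq.~(\ref{F0}) gives (i) in this case.

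Now suppose that $\Gamma_1\ge\Gamma_0$, and take an optimal network. Since $F\ge F_0$, Eq.~(\ref{master2}) with $s=1/2$ and Eq.~(\ref{spec}) give $\tr M+d\le CS$. Hence $W=O(S)$ and
\[
\|M'\|_F^2=S-\sum_iM_{ii}^2+o(S).
\]
Eq.~(\ref{master}) with $s=s'=0$ becomes
\[
F\le F_0+(\Gamma_1-\Gamma_0)\Big(S-\sum_iM_{ii}^2\Big)-\KL(P_\sigma\|Q_K)+o(S).
\]
Lemma~\ref{construct} and Eq.~(\ref{F0}) give $F\ge F_0+(\Gamma_1-\Gamma_0)S-o(S)$. This proves (i).

If $\Gamma_1>\Gamma_0$, the same two bounds give $\sum_iM_{ii}^2=o(S)$ and $\KL(P_\sigma\|Q_K)=o(S)$. Since $z_i=(\sigma_i-\E\sigma_i)/2$, the law $Q_K$ is an Ising model with $J=K/4$, which is Eq.~(\ref{J}). If some $p_i$ is $0$ or $1$, we replace its infinite field by a large finite one.

To find $T$, use Eq.~(\ref{master}) with $s'=0$ and general $s$. It gives $sT\le sT_0S/(1-s)+o(S)$. Taking small $s$ of either sign yields $T=[T_0+o(1)]S$. Finally, the pairwise maximum entropy model minimizes $\KL(P_\sigma\|\cdot)$ over Ising models and their limits. This minimum is the part of $T$ that the model leaves unexplained, and it is $o(T)$. \qed

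\section{Discussion}

The two phases correspond to two ways of exploiting unequal input variances. In the first, each neuron takes one principal component and adjusts its firing rate. The gain is $\Gamma_0S$. In the second, the neurons share the components evenly and accept some redundancy in exchange for shorter boundaries. The gain is $\Gamma_1S$. To this order no intermediate arrangement does better. The independence found in Ref.~\cite{FS} for uncorrelated Gaussian inputs is therefore stable under weak input correlations on one side of the critical curve and unstable on the other.

Curved boundaries are essential to the location of this curve. The term $\eta\varphi R/2$ in $\Gamma_1$ is the gain from bending, and for sparse firing at low noise it alone decides the phase. The limiting profile in Lemma~\ref{construct} has a jump in its second derivative at $\theta$. In that profile, the curvature of boundary $i$ jumps by $8|J_{ij}|/\eta$ where it meets boundary $j$. These are the kinks that Ref.~\cite{FS} associated with interactions.

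In the interacting phase the pairwise form is a conclusion of the optimization. It holds at fixed spike probability for arbitrarily large $N$, and so lies outside the regime $NP\ll1$ analyzed in Ref.~\cite{Roudi}. Eq.~(\ref{J}) predicts the couplings from the spike-triggered averages, the input covariance, the firing rate and the noise level. Their linear growth with $\eta$ agrees with the trend that Ref.~\cite{FS} observed for two neurons.

The theorem concerns the functional (\ref{F}), which approximates the mutual information when the transitions between silence and spiking are narrow. We have not computed $\eps_0$. Part (iii) holds to leading order in $\eps$: it does not say that higher-order interactions vanish exactly, and it does not select among the bases in which $M$ has zero diagonal. On the critical curve we determine only the value of the information. Widely spread leading variances, more neurons than input dimensions, and non-Gaussian inputs are not covered. Lemmas~\ref{entropy}--\ref{corner} involve only the standard Gaussian measure, so they may also help to decide whether weakly heavy-tailed inputs call for interactions beyond pairs.

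\end{document}
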